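# Sequential profile Lasso under finite moments: the screening region for ultra-high-dimensional partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential profile Lasso (SPLasso), with standardised columns, in partially linear models with $\ln p=O(n^{\xi})$, $p_0=O(n^{\xi_0})$ relevant predictors, and nonzero coefficients at least of order $n^{-\xi_{\min}}$. We assume that the profile covariance matrix has eigenvalues bounded away from zero, and that the smoother has regular weights and small bias. Each predictor needs only $q>2$ moments, and the error, which may be heteroscedastic, only $r>2$ moments. We prove that SPLasso finds all relevant predictors in $O(p_0)$ steps, with probability tending to one, if
$$\xi+\frac{2q-2}{q-2}\,\xi_0<1\qquad\text{and}\qquad \xi+\xi_0+\frac{2r}{r-2}\,\xi_{\min}<1 .$$
For normal errors the second condition becomes $\xi+\xi_0+2\xi_{\min}<1$. The region is then exact for SPLasso over this class of models, apart from its boundary. When the first inequality is reversed, the whole solution path can miss every relevant predictor. The values $q=4$ and $r=3$ already cover the exponent range for which Li, Li and Tong (2017) required exponential moments and normal errors, and neither value can be lowered.

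**Keywords:** Sequential profile Lasso; partially linear model; screening property; heavy tails; extended Bayesian information criterion

## 1. Introduction

Gene expression levels, asset returns and many other high-dimensional measurements have heavy tails. The theory of variable screening, which began with Fan and Lv (2008), mostly assumes light ones. Wang (2009) proved the screening property of forward regression for normal data. Ing and Lai (2011) and Chen, Gao, Jiang and Tsay (2025) analysed related greedy methods under exponential moment conditions. Such conditions make all sample covariances uniformly accurate. With finitely many moments and exponentially many predictors, uniform accuracy is lost, and even the largest sample variance can diverge.

We consider this problem in the partially linear model
$$Y=g(U)+\boldsymbol X^{\mathrm T}\boldsymbol\beta+\varepsilon, \tag{1}$$
where $g$ is unknown and $\boldsymbol\beta\in\mathbb R^p$ has $p_0$ nonzero entries, the smallest of magnitude $\beta_{\min}$. The exponents $\xi,\xi_0,\xi_{\min}$ are as in the abstract.

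Liang, Wang and Tsai (2012) introduced profile forward regression (PFR) for model (1). Li, Li and Tong (2017) combined profiling with the sequential Lasso of Luo and Chen (2014). Their Theorem 3.1 states that the resulting method, SPLasso, finds the relevant predictors in $O(n^{\xi_0+2\xi_{\min}})$ steps when
$$\xi+3\xi_0+6\xi_{\min}<1\qquad\text{and}\qquad \ln p\le n^{3/10}. \tag{2}$$
It assumes exponential moments, normal errors, bounded coefficients and two-sided eigenvalue bounds. Li, Jia and Song (2026) recently extended PFR to measurement error models. They assume sub-Gaussian predictors and errors, and need $\alpha+\xi+2\xi_0+4\xi_{\min}<1$ for the bandwidth $n^{-\alpha}$.

In linear models, greedy methods are known to need only $O(p_0)$ steps once the sparse eigenvalues of the sample Gram matrix are controlled (Zhang, 2011; Somani, Gupta, Jain & Netrapalli, 2018; Kozbur, 2020). We claim no novelty for that order. Under heavy tails, Oliveira (2016) and Lecué and Mendelson (2017) obtained such control from moment equivalence or small-ball conditions on linear combinations of the predictors. Moment bounds on individual predictors do not imply these conditions with dimension-free constants. Another approach is to truncate the data and use a robust loss (Sun, Zhou & Fan, 2020; Sasai & Fujisawa, 2024). To our knowledge, the range in which greedy least squares screening succeeds under coordinatewise finite moments has not been determined, even for linear models.

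We make three contributions, under the conditions of Section 3.

1. We prove the screening property in $O(p_0)$ steps under finite moments, on the region given in the abstract. The largest eigenvalue and $\|\boldsymbol\beta\|_\infty$ are unrestricted, and $\mathrm E(\boldsymbol X\mid U)$ need not be continuous. The result also holds for PFR.
2. We show that the sparsity exponent $(2q-2)/(q-2)$ is optimal for SPLasso. Beyond it, SPLasso can fail completely with uncorrelated predictors, unit coefficients and normal errors.
3. We show that the signal condition is optimal for normal errors, already when $g=0$ is known. For errors with $r$ moments, we show that the coefficient $2r/(r-2)$ cannot be reduced.

Section 2 describes the procedure, and Section 3 states the results. Section 4 gives the examples behind the lower bounds, and Section 5 discusses what remains open. The proofs are in the Appendices.

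## 2. Sequential profile Lasso

We observe independent copies $(Y_i,\boldsymbol X_i,U_i)$, $1\le i\le n$, from (1). Their law may depend on $n$. Write $\boldsymbol Y$, $\boldsymbol\varepsilon$ and $\boldsymbol g=(g(U_i))_{i\le n}$ for the corresponding $n$-vectors, and $\mathbf X=(\boldsymbol x_1,\dots,\boldsymbol x_p)$ for the design matrix, with $p\ge2$. Let $\mathcal T=\{j:\beta_j\ne0\}$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\boldsymbol v\|_0$ counts nonzero entries. The constants $c$ and $C$ do not depend on $n$. We abbreviate "with probability tending to one" to w.h.p.

Let $\mathbf W=(w_{ik})$ be a smoothing matrix that depends only on $U_1,\dots,U_n$, such as the matrix of local linear weights. Put $\mathbf A=\mathbf I_n-\mathbf W$, $\widetilde{\boldsymbol Y}=\mathbf A\boldsymbol Y$ and $\widetilde{\mathbf X}=\mathbf A\mathbf X=(\widetilde{\boldsymbol x}_1,\dots,\widetilde{\boldsymbol x}_p)$. Then
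$$\widetilde{\boldsymbol Y}=\widetilde{\mathbf X}\boldsymbol\beta+\boldsymbol e,\qquad \boldsymbol e=\mathbf A\boldsymbol g+\mathbf A\boldsymbol\varepsilon .$$
Let $\mathbf H_{\mathcal M}$ be the projection onto the span of $\{\widetilde{\boldsymbol x}_j:j\in\mathcal M\}$.

Given the current model $\mathcal M_k$, SPLasso lowers $\lambda$ in
$$\|\widetilde{\boldsymbol Y}-\widetilde{\mathbf X}\boldsymbol\beta\|^2+\lambda\sum_{j\notin\mathcal M_k}\|\widetilde{\boldsymbol x}_j\|\,|\beta_j|$$
until a new predictor enters. The Karush–Kuhn–Tucker conditions give the following form of the procedure.

**[S1]** Set $\mathcal M_0=\emptyset$.

**[S2]** Compute $\boldsymbol R_k=(\mathbf I_n-\mathbf H_{\mathcal M_k})\widetilde{\boldsymbol Y}$ and the *scores* $|\widetilde{\boldsymbol x}_j^{\mathrm T}\boldsymbol R_k|/\|\widetilde{\boldsymbol x}_j\|$, with $0/0=0$. Add the predictor with the largest score to obtain $\mathcal M_{k+1}$. Break ties by the smallest index.

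**[S3]** Repeat [S2] until all scores vanish, which takes at most $n$ steps. Keep $\mathcal M_k$ constant afterwards.

The factor $\|\widetilde{\boldsymbol x}_j\|$ amounts to standardising the columns, as Luo and Chen (2014) do. Li et al. (2017) state the rule without it, and we call their version the *unstandardised rule*. PFR instead adds the predictor that most reduces $\mathrm{RSS}_k=\|\boldsymbol R_k\|^2$.

## 3. Asymptotic properties

Let $\boldsymbol X^*=\boldsymbol X-\mathrm E(\boldsymbol X\mid U)$, $\Sigma=\mathrm{Cov}(\boldsymbol X^*)$ and $\bar{\boldsymbol x}_j=(\mathrm E(X_{ij}\mid U_i))_{i\le n}$. We use the following conditions.

**(A1)** The smallest eigenvalue of $\Sigma$ is at least a constant $\tau>0$, and $\max_j\mathrm EX_j^{*2}\le C$.

**(A2)** For some $q>2$ and $\theta\in[0,1/2]$ with $q(1+2\theta)\ge4$,
$$\|\boldsymbol v^{\mathrm T}\boldsymbol X^*\|_{L_q}\le C\|\boldsymbol v\|_0^{\theta}\,\|\boldsymbol v^{\mathrm T}\boldsymbol X^*\|_{L_2}\quad\text{for all }\boldsymbol v\in\mathbb R^p .$$

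**(A3)** $\mathrm E(\varepsilon\mid\boldsymbol X,U)=0$, and $\mathrm E|\varepsilon|^r\le C$ for some $r>2$.

**(A4)** $\ln p\le Cn^{\xi}$, $1\le p_0\le Cn^{\xi_0}$ and $\beta_{\min}\ge cn^{-\xi_{\min}}$, where $\xi,\xi_0,\xi_{\min}\in(0,1)$.

**(A5)** W.h.p., all absolute row and column sums of $\mathbf W$ are at most $C$. Also $\max_{i,k}|w_{ik}|=o_P(1/\ln n)$.

**(A6)** $\|\mathbf A\boldsymbol g\|^2=o_P(n^{1-2\xi_{\min}})$, and w.h.p. $\max_{j\in\mathcal T}\|\mathbf A\bar{\boldsymbol x}_j\|^2\le Cn$.

The main case of (A2) is $\theta=1/2$. By (A1) and Minkowski's inequality, this case is equivalent to the coordinatewise bound $\max_j\mathrm E|X_j^*|^q\le C$, and it allows any $q>2$. The case $\theta=0$ includes sub-Gaussian vectors. Define
$$\omega=1+\frac{2\theta q}{q-2},\qquad\text{so that }\ \omega=\frac{2q-2}{q-2}\ \text{ when }\theta=\tfrac12 .$$

Conditions (A5) and (A6) hold for the usual smoother. Suppose $U$ has a density on $[0,1]$ that is bounded above and away from zero. Take local linear weights with the Epanechnikov kernel and a bandwidth $h\to0$ with $nh/\ln n\to\infty$. Standard calculations (Fan & Gijbels, 1996) show that, w.h.p., $|w_{ik}|\le C(nh)^{-1}1(|U_i-U_k|\le h)$ and every window holds $O(nh)$ points. This gives (A5).

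For this smoother, the first part of (A6) holds in either of two cases:

- $g$ is Lipschitz, $h=n^{-1/2}$ and $\xi_{\min}<1/2$;
- $g''$ is bounded, $h\asymp n^{-1/5}$ and $\xi_{\min}<2/5$.

The second part holds if $\mathrm E(X_j\mid U)$ is bounded uniformly in $j\in\mathcal T$.

**Theorem 3.1.** *Suppose that (A1)–(A6) hold and that*
$$\xi+\omega\xi_0<1,\qquad \xi+\xi_0+\frac{2r}{r-2}\,\xi_{\min}<1. \tag{3}$$
*Then there is a constant $C_0$ such that, with $K_n=\lceil C_0p_0\rceil$,*
$$\Pr(\mathcal T\subset\mathcal M_{K_n})\to1 .$$
*The same holds for PFR. It also holds for the unstandardised rule if, in addition, $\max_{j\le p}\|\widetilde{\boldsymbol x}_j\|^2\le Cn$ w.h.p.*

If the errors have bounded moments of every order, we may take $r$ large. The second inequality in (3) then becomes $\xi+\xi_0+2\xi_{\min}<1$.

The extra condition for the unstandardised rule holds in the light-tailed setting of Li et al. (2017). Suppose the $X_j^*$ have uniformly bounded exponential moments, the $\mathrm E(X_j\mid U)$ are uniformly bounded, and $\xi<1/3$. Truncation at $n^{1/3}$ and Bernstein's inequality then give the required bound. Under finite moments, standardisation is indispensable (Example 4.1).

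To choose a model from the path, fix $\eta\ge0$ and use the criterion of Chen and Chen (2008),
$$\mathrm{EBIC}(\mathcal M_k)=\ln(\mathrm{RSS}_k/n)+n^{-1}|\mathcal M_k|(\ln n+2\eta\ln p).$$

**Theorem 3.2.** *Under the conditions of Theorem 3.1, w.h.p. $\mathrm{EBIC}(\mathcal M_{k+1})<\mathrm{EBIC}(\mathcal M_k)$ for every $k$ with $\mathcal T\not\subset\mathcal M_k$. Hence both the first local minimiser and any global minimiser of EBIC along the path contain $\mathcal T$ w.h.p.*

The next theorem concerns the procedure [S1]–[S3] and shows what happens outside (3).

**Theorem 3.3.** *Fix $q,\theta,r,\xi,\xi_0,\xi_{\min}$ as in (A2)–(A4). In each case below, there is a sequence of models satisfying (A1)–(A6) for which the stated failure occurs w.h.p.*

*(a) If $\xi+\omega\xi_0>1$, then $\mathcal M_k\cap\mathcal T=\emptyset$ for all $k$. Here the errors are standard normal, $\beta_j=1$ on $\mathcal T$, and $\Sigma$ is diagonal with entries in $[1,2]$. The weights may be any that satisfy (A5).*

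*(b) If $\xi+\xi_0+2\xi_{\min}>1$ and $\xi+2\xi_0<1$, then $\mathcal T\not\subset\mathcal M_K$, for any given sequence $K=o(n^{1-\xi})$. Here the errors are standard normal, $g=0$ and $\mathbf W=\mathbf 0$.*

*(c) If $\xi+2r\xi_{\min}/(r-2)>1$, then $\mathcal T\not\subset\mathcal M_{\lfloor n^\delta\rfloor}$ for some $\delta>0$. Here $p_0=1$, $g=0$ and $\mathbf W=\mathbf 0$.*

**Corollary 3.4.** *Consider all models that satisfy (A1)–(A6) with $\theta=1/2$ and independent standard normal errors. Put*
$$\Lambda=\max\Big\{\xi+\frac{2q-2}{q-2}\,\xi_0,\ \ \xi+\xi_0+2\xi_{\min}\Big\}.$$
*If $\Lambda<1$, then in every such model SPLasso finds $\mathcal T$ within $O(p_0)$ steps w.h.p. If $\Lambda>1$, there is such a model in which, for every constant $C_0$, w.h.p. it fails to do so within $C_0p_0$ steps.*

The first statement is Theorem 3.1 with $r$ large. For the second, apply Theorem 3.3(a) if $\xi+\omega\xi_0>1$. Otherwise $\xi+2\xi_0<1$, because $\omega>2$, and part (b) applies.

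For $\theta=1/2$, $q=4$ and $r=3$, condition (3) reads
$$\xi+3\xi_0<1,\qquad \xi+\xi_0+6\xi_{\min}<1 .$$
This region strictly contains (2). If $q<4$, then $\omega>3$, and part (a) applies at some points of (2). If $r<3$, then $2r/(r-2)>6$, and part (c) applies at some points of (2). Thus four moments for the predictors and three for the errors are the least that give screening in $O(p_0)$ steps throughout (2).

## 4. Worst-case examples

All three examples use *spiky predictors*. Let $p_1=\lceil\exp(n^\xi/2)\rceil$. Let $D_1,\dots,D_{p_1}$ be independent and symmetric, with
$$|D_l|=n^2\ \text{ with probability }n^{-2q},\qquad |D_l|=1\ \text{ otherwise}.$$
Then $1\le\mathrm ED_l^2\le2$ and $\mathrm E|D_l|^q\le2$. Lecué and Mendelson (2017) used spiky columns to defeat basis pursuit, and Mendelson (2018) showed that normalising the columns does not remove that obstruction. All random ingredients below are mutually independent and independent of $U$, and $g=0$.

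**Example 4.1 (a signal carried by few observations).** Let $s=\lfloor n^{\xi_0}\rfloor$ and $\pi=s^{1-\omega}$. Let $G_1,\dots,G_s$ be standard normal with average $\bar G$. Let $\chi=\pm1$ with probability $\pi/2$ each, and $\chi=0$ otherwise. The relevant predictors are
$$X_j=G_j-\bar G+(\pi s)^{-1/2}\chi,\qquad \beta_j=1,\qquad 1\le j\le s .$$
The irrelevant predictors are the $D_l$, and $\varepsilon\sim N(0,1)$. The signal $\sum_jX_j$ vanishes outside about $n\pi$ observations.

This example proves Theorem 3.3(a). For any $\xi,\xi_0\in(0,1)$, it also shows that w.h.p. the unstandardised rule selects no relevant predictor.

**Example 4.2 (cancellation of a weak predictor).** Put $s=\lfloor n^{\xi_0}/3\rfloor$, $d=\lfloor n^\xi/\ln^4n\rfloor$ and $N=2^d$. Give each observation a type $\iota$, uniform on $\{1,2,3\}$. For $t\le s$ and $l\le N$, define the *basic variables* as follows:

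- $F_0,F_{t1},F_{t2},F_{t3}$ are $\sqrt3\,1(\iota=1)$ times independent random signs;
- $\Phi_{tl}$ are $\sqrt3\,1(\iota=2)$ times independent random signs.

These variables are orthonormal. The predictors are the *decoys* $1(\iota=3)D_l$, $l\le p_1$, together with
$$X_0=\frac{F_0+s^{-1/2}\sum_tF_{t3}}{\sqrt2},\qquad X_{t\pm}=\frac{11F_{t1}\pm60F_{t2}}{61},\qquad Z_{tl}=\frac{F_{t1}-2F_{t2}+4F_{t3}+2\Phi_{tl}}5 .$$
*Block* $t$ consists of $X_{t\pm}$ and the $Z_{tl}$. With $\varepsilon\sim N(0,1)$, let
$$Y=n^{-1/2}\Big(\alpha X_0+B\sum_tF_{t1}\Big)+\varepsilon,\qquad B=\sqrt{sd}\,\ln n,\qquad \alpha=\frac{\sqrt{2s}}3\,\bar\zeta ,$$
where $\bar\zeta=\mathrm E\max_{l\le N}n^{-1/2}\sum_i\Phi_{1l,i}\,\varepsilon_i$. Since $F_{t1}=\frac{61}{22}(X_{t+}+X_{t-})$, the relevant predictors are $X_0$ and the $X_{t\pm}$.

The procedure picks one $Z_{tl}$ from each block, and the noise determines which one. The resulting selection biases add up and cancel the score of $X_0$.

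**Example 4.3 (large errors).** The predictors are $F_0$ and the decoys of Example 4.2, and $Y=n^{-\xi_{\min}}F_0+\varepsilon$. Put $L=n^{(1-\xi-2\delta)/r}$ for a small $\delta>0$. The error is symmetric, with $|\varepsilon|=L$ with probability $L^{-r}$ and $|\varepsilon|=1$ otherwise.

## 5. Conclusion and discussion

With standardised columns, SPLasso can screen exponentially many predictors under finite moment conditions. For coordinatewise moments and normal errors, Corollary 3.4 determines the admissible exponents up to the boundary $\Lambda=1$.

The lower bounds have a limited scope. They concern SPLasso, and a procedure that truncates the data or deletes variables may do better. Example 4.2 has an unbounded largest eigenvalue, so a bound on that eigenvalue might allow weaker signals. It would not improve the sparsity condition, as Example 4.1 shows.

Two ranges remain open. For finite $r$, the sufficient condition in (3) and the necessary condition in Theorem 3.3(c) differ by the term $\xi_0$. For $\omega<2$, part (b) does not cover $\xi+2\xi_0\ge1$.

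## References

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Bourgain, J., & Tzafriri, L. (1987). Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57, 137–224.

Chen, J., & Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 95, 759–771.

Chen, J., Gao, Z., Jiang, Y., & Tsay, R. S. (2025). Forward regression via Gram–Schmidt orthogonalization for ultra-high dimensional linear models. arXiv:2507.04668.

DeVore, R. A., & Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5, 173–187.

Fan, J., & Gijbels, I. (1996). *Local polynomial modelling and its applications*. Chapman and Hall.

Fan, J., & Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

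Ing, C.-K., & Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica*, 21, 1473–1513.

Kozbur, D. (2020). Analysis of testing-based forward model selection. *Econometrica*, 88, 2147–2173.

Lecué, G., & Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 19, 881–904.

Li, J., Jia, W., & Song, W. (2026). Corrected profiled forward feature screening for ultrahigh dimensional partially linear models with measurement error. arXiv:2612.46830.

Li, Y., Li, G., & Tong, T. (2017). Sequential profile Lasso for ultra-high-dimensional partially linear models. *Statistical Theory and Related Fields*, 1, 234–245.

Liang, H., Wang, H., & Tsai, C.-L. (2012). Profiled forward regression for ultrahigh dimensional variable screening in semiparametric partially linear models. *Statistica Sinica*, 22, 531–554.

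Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *Proceedings of the 28th Conference on Learning Theory*.

Luo, S., & Chen, Z. (2014). Sequential Lasso cum EBIC for feature selection with ultra-high dimensional feature space. *Journal of the American Statistical Association*, 109, 1229–1240.

Mendelson, S. (2018). Column normalization of a random measurement matrix. *Electronic Communications in Probability*, 23.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166, 1175–1194.

Sasai, T., & Fujisawa, H. (2024). Sparse linear regression when noises and covariates are heavy-tailed and contaminated by outliers. arXiv:2408.01336.

Somani, R., Gupta, C., Jain, P., & Netrapalli, P. (2018). Support recovery for orthogonal matching pursuit: Upper and lower bounds. *Advances in Neural Information Processing Systems*, 31.

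Sun, Q., Zhou, W.-X., & Fan, J. (2020). Adaptive Huber regression. *Journal of the American Statistical Association*, 115, 254–265.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed sensing: Theory and applications* (pp. 210–268). Cambridge University Press.

von Bahr, B., & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 299–303.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association*, 104, 1512–1524.

Yaskov, P. (2014). Lower bounds on the smallest eigenvalue of a sample covariance matrix. arXiv:1409.6188.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 57, 6215–6221.

## Appendices

The operator norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. Hence (A5) gives $\|\mathbf A\|\le C$ w.h.p.

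### Appendix 1. Some lemmas

The first lemma is deterministic. Its recursion for reciprocal residuals goes back to DeVore and Temlyakov (1996).

**Lemma A.1.** *Let $a,b>0$, $\kappa=1+9b/a$, $K=\lceil8\kappa p_0\rceil$ and $m=K+p_0$. Consider nested models with $|\mathcal M_k|\le k$, and suppose that*

*(i) $\|\widetilde{\mathbf X}\boldsymbol v\|^2\ge an\|\boldsymbol v\|^2$ whenever $\|\boldsymbol v\|_0\le m$;*

*(ii) $\|\mathbf H_{\mathcal F}\boldsymbol e\|^2\le an\beta_{\min}^2/9$ whenever $|\mathcal F|\le m$;*

*(iii) $\mathrm{RSS}_k-\mathrm{RSS}_{k+1}\ge\max_{j\in\mathcal T}(\widetilde{\boldsymbol x}_j^{\mathrm T}\boldsymbol R_k)^2/(bn)$ for all $k$.*

*Then $\mathcal T\subset\mathcal M_K$.*

*Proof.* Put $\mathcal F=\mathcal M_K\cup\mathcal T$, $\boldsymbol\mu=\widetilde{\mathbf X}\boldsymbol\beta$ and $\mathbf Q_k=\mathbf I_n-\mathbf H_{\mathcal M_k}$. For $k\le K$ let
$$L_k=\|\boldsymbol\beta_{\mathcal T\setminus\mathcal M_k}\|_1,\qquad B_k=\|\boldsymbol\beta_{\mathcal T\setminus\mathcal M_k}\|^2,\qquad \Gamma_k=\|\mathbf H_{\mathcal F}\boldsymbol R_k\|^2 .$$
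We have $\mathbf H_{\mathcal F}\boldsymbol R_k=\mathbf Q_k\boldsymbol\mu+\mathbf Q_k\mathbf H_{\mathcal F}\boldsymbol e$ and $\mathrm{RSS}_k=\Gamma_k+\|(\mathbf I_n-\mathbf H_{\mathcal F})\boldsymbol e\|^2$.

Let $k<K$ or $k=K$, and suppose $\mathcal T\not\subset\mathcal M_k$. By (i), $\|\mathbf Q_k\boldsymbol\mu\|^2\ge anB_k\ge an\beta_{\min}^2$. By (ii),
$$\|\mathbf Q_k\mathbf H_{\mathcal F}\boldsymbol e\|\le\tfrac13\|\mathbf Q_k\boldsymbol\mu\|\le\tfrac12\Gamma_k^{1/2}.$$
Therefore
$$L_k\max_{j\in\mathcal T}|\widetilde{\boldsymbol x}_j^{\mathrm T}\boldsymbol R_k|\ge\boldsymbol\mu^{\mathrm T}\boldsymbol R_k=(\mathbf Q_k\boldsymbol\mu)^{\mathrm T}\mathbf H_{\mathcal F}\boldsymbol R_k\ge\tfrac12\Gamma_k .$$
With (iii), we obtain
$$\Gamma_k\ge\tfrac49anB_k,\qquad \mathrm{RSS}_k-\mathrm{RSS}_{k+1}\ge\frac{\Gamma_k^2}{4bnL_k^2}. \tag{A.1}$$

Now assume $\mathcal T\not\subset\mathcal M_K$. Then (A.1) gives $\Gamma_{k+1}^{-1}-\Gamma_k^{-1}\ge(4bnL_k^2)^{-1}$ for $k<K$. Put $S_k=\sum_{i=0}^kL_i^{-2}$. Summing, and using $L_k^2\ge B_k$, we get
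$$S_k\le\frac{4bn}{\Gamma_k}+\frac1{B_k}\le\frac\kappa{B_k},\qquad 0\le k\le K .$$

Set $L_{K+1}=B_{K+1}=S_{-1}=0$ and $L_{-1}=L_0$. Let $k(j)$ be the largest $k\le K$ with $j\notin\mathcal M_k$. Summation by parts gives
$$K+1=\sum_{k=0}^KS_k(L_k^2-L_{k+1}^2)\le2\sum_{j\in\mathcal T}|\beta_j|\,S_{k(j)}L_{k(j)} .$$
Since $L_{k-1}\ge L_k$ and $S_k^2-S_{k-1}^2\le2S_kL_k^{-2}$, a second summation by parts gives
$$\sum_{j\in\mathcal T}\beta_j^2S_{k(j)}^2L_{k(j)}^2=\sum_{k=0}^KB_k(S_k^2L_k^2-S_{k-1}^2L_{k-1}^2)\le2\sum_{k=0}^KB_kS_k\le2\kappa(K+1).$$
By the Cauchy–Schwarz inequality, $K+1\le8\kappa p_0$. This contradicts the definition of $K$. □

The next lemma is a relative deviation bound of Vapnik–Chervonenkis type. The proof uses the offset symmetrisation of Liang, Rakhlin and Sridharan (2015). Let $\psi(x)=\min(x^2,1)$.

**Lemma A.2.** *Let $\boldsymbol Z_1,\dots,\boldsymbol Z_N$ be independent random vectors in $\mathbb R^p$, and put*
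$$\Delta=\sup_{\|\boldsymbol v\|_0\le m}\sum_{i=1}^N\Big\{\tfrac13\mathrm E\psi(\boldsymbol Z_i^{\mathrm T}\boldsymbol v)-\psi(\boldsymbol Z_i^{\mathrm T}\boldsymbol v)\Big\}.$$
*Then $\Delta\ge0$ and $\mathrm E\Delta\le m\ln\{p(4N+1)\}$.*

*Proof.* Taking $\boldsymbol v=\boldsymbol 0$ shows $\Delta\ge0$. Let $\boldsymbol Z_i'$ be independent copies and $\sigma_i$ independent random signs. Write $f_i=\psi(\boldsymbol Z_i^{\mathrm T}\boldsymbol v)$ and $f_i'=\psi(\boldsymbol Z_i'^{\mathrm T}\boldsymbol v)$. Jensen's inequality and exchangeability give
$$\mathrm E\Delta\le\mathrm E\sup_{\boldsymbol v}\sum_i\Big\{\tfrac23\sigma_i(f_i'-f_i)-\tfrac13(f_i'+f_i)\Big\}. \tag{A.2}$$
Since $\psi(x)=\int_0^11(|x|/\sqrt u>1)\,du$, the supremum can only increase if $\psi(x)$ is replaced by $1(|x|>1)$.

For a fixed support of size $m$, the sets $\{\boldsymbol z:\boldsymbol z^{\mathrm T}\boldsymbol v>1\}$ form a class of VC dimension at most $m$. Apply Sauer's lemma to the $4N$ points $\pm\boldsymbol Z_i,\pm\boldsymbol Z_i'$. The indicators then take at most $\{p(4N+1)\}^m$ patterns in total.

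For each pattern, the exponential of the sum in (A.2) has expectation over the signs at most
$$\exp\Big[\sum_i\big\{\tfrac29(f_i'-f_i)^2-\tfrac13(f_i'+f_i)\big\}\Big]\le1 .$$
So the expected maximum is at most the logarithm of the number of patterns. □

Smoothing couples the rows and spreads a large entry over its neighbours. To deal with this, we pass to a random well-conditioned submatrix, an idea familiar from Bourgain and Tzafriri (1987), and treat the remaining rows as a shift. The use of a truncated second moment follows Yaskov (2014).

**Lemma A.3.** *Assume (A1), (A2) and (A5). There is a constant $a>0$, not depending on the sequence $m$, with the following property. If $m^\omega\ln(pn)=o(n)$, then w.h.p. $\|\widetilde{\mathbf X}\boldsymbol v\|^2\ge an\|\boldsymbol v\|^2$ for all $\boldsymbol v$ with $\|\boldsymbol v\|_0\le m$.*

*Proof.* Let $C_w\ge1$ be the constant in (A5), and put $\rho=1/(4C_w)$. Form $I\subset\{1,\dots,n\}$ by including each index with probability $\rho$, independently of each other and of the data.

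Condition on weights that satisfy the bounds in (A5). The sum $\sum_{k\in I}|w_{ik}|$ has mean at most $1/4$. By Hoeffding's inequality, it exceeds $1/2$ with probability at most $\exp\{-1/(8C_w\max|w_{ik}|)\}$. The same holds for columns. Thus w.h.p. $\|\mathbf W_{II}\|\le1/2$ and $|I|\ge\rho n/2$.

Let $\mathcal G$ be generated by $I$, all the $U_i$, and $\{\boldsymbol X_i:i\notin I\}$. On the event just described, which belongs to $\mathcal G$, the rows of $\widetilde{\mathbf X}$ indexed by $I$ form the matrix
$$\mathbf A_{II}(\mathbf X_I+\mathbf B),\qquad \mathbf B=\mathbf A_{II}^{-1}\mathbf A_{II^c}\mathbf X_{I^c}.$$
Set $\mathbf B=\mathbf 0$ off this event, so that $\mathbf B$ is $\mathcal G$-measurable. The rows $\boldsymbol Z_i$ of $\mathbf X_I+\mathbf B$ are independent given $\mathcal G$, and w.h.p.
$$\|\widetilde{\mathbf X}\boldsymbol v\|^2\ge\tfrac14\sum_{i\in I}(\boldsymbol Z_i^{\mathrm T}\boldsymbol v)^2\quad\text{for all }\boldsymbol v. \tag{A.3}$$

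Let $\boldsymbol X_i'$ be a conditionally independent copy of $\boldsymbol X_i$ given $U_i$, and put $\boldsymbol V_i=(\boldsymbol X_i-\boldsymbol X_i')/2$. The $\boldsymbol V_i$ are independent and identically distributed. Since $\psi((x-y)/2)\le\psi(x)+\psi(y)$, and the shift cancels in the difference,
$$\mathrm E\{\psi(\boldsymbol Z_i^{\mathrm T}\boldsymbol v)\mid\mathcal G\}\ge\tfrac12\mathrm E\{\psi(\boldsymbol V_i^{\mathrm T}\boldsymbol v)\mid\mathcal G\},\qquad i\in I .$$
Apply Lemma A.2 to the $\boldsymbol Z_i$ given $\mathcal G$, and to the $\boldsymbol V_i$ given $I$. Call the two suprema $\Delta_1$ and $\Delta_2$. Simultaneously for all $\|\boldsymbol v\|_0\le m$,
$$\sum_{i\in I}\psi(\boldsymbol Z_i^{\mathrm T}\boldsymbol v)\ge\frac{|I|}{18}\,\mathrm E\psi(\boldsymbol V_1^{\mathrm T}\boldsymbol v)-\Delta_1-\tfrac16\mathrm E(\Delta_2\mid\mathcal G). \tag{A.4}$$
The last two terms are $O_P(m\ln(pn))$.

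Normalise $\boldsymbol v$ so that $\boldsymbol v^{\mathrm T}\Sigma\boldsymbol v=1$. Then $\mathrm E(\boldsymbol V_1^{\mathrm T}\boldsymbol v)^2=1/2$, and (A2) gives $\|\boldsymbol V_1^{\mathrm T}\boldsymbol v\|_{L_q}\le Cm^\theta$. Choose $t$ with $t^{q-2}=4(Cm^\theta)^q$. Then $t^2=O(m^{\omega-1})$ and
$$t^2\,\mathrm E\psi(\boldsymbol V_1^{\mathrm T}\boldsymbol v/t)\ge\tfrac12-t^{2-q}\,\mathrm E|\boldsymbol V_1^{\mathrm T}\boldsymbol v|^q\ge\tfrac14 .$$
Apply (A.4) to $\boldsymbol v/t$. Uniformly in $\boldsymbol v$,
$$\sum_{i\in I}(\boldsymbol Z_i^{\mathrm T}\boldsymbol v)^2\ge\frac{|I|}{72}-O_P(m^\omega\ln(pn)).$$
By (A.3) and (A1), the lemma holds with $a=\rho\tau/600$. □

**Lemma A.4.** *Under (A3) and (A5),*
$$\max_{|\mathcal F|\le m}\|\mathbf H_{\mathcal F}\mathbf A\boldsymbol\varepsilon\|^2=O_P\{n(m\ln p/n)^{1-2/r}\}.$$

*Proof.* Let $L^r=n/\{m\ln(5p)\}$. Let $\varepsilon_i'$ be $\varepsilon_i1(|\varepsilon_i|\le L)$ minus its conditional mean given $(\boldsymbol X_i,U_i)$. By (A3),
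$$\mathrm E\|\boldsymbol\varepsilon-\boldsymbol\varepsilon'\|^2\le n\,\mathrm E\{\varepsilon^21(|\varepsilon|>L)\}\le CnL^{2-r}.$$

Given all the covariates, the $\varepsilon_i'$ are independent, centred and bounded by $2L$. There are at most $p^m$ nonempty sets $\mathcal F$. The unit sphere in the range of each $\mathbf H_{\mathcal F}$ has a $1/2$-net of at most $5^m$ points. Hoeffding's inequality and a union bound give
$$\max_{|\mathcal F|\le m}\|\mathbf H_{\mathcal F}\mathbf A\boldsymbol\varepsilon'\|^2=O_P(L^2m\ln(5p))=O_P(nL^{2-r}).$$
Adding the two contributions proves the lemma. □

For the lower bounds, let $\boldsymbol d_l\in\mathbb R^n$ be the sample column of $D_l$. Put $m_0=\lfloor n^\xi/\ln^2n\rfloor$ and
$$\varrho(\boldsymbol u)=\max_{1\le|S|\le m_0}|S|^{-1/2}\sum_{i\in S}|u_i| .$$

**Lemma A.5.** *For large $n$, every $\boldsymbol u\in\mathbb R^n$ and every $S\subset\{1,\dots,n\}$ satisfy*
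$$\|\boldsymbol u\|\le\sqrt{2n/m_0}\,\varrho(\boldsymbol u),\qquad \sum_{i\in S}|u_i|\le\Big(\sqrt{|S|}+\frac{|S|}{\sqrt{m_0}}\Big)\varrho(\boldsymbol u).$$
*Moreover, w.h.p., simultaneously for all $\boldsymbol u$,*
$$\max_l\frac{|\boldsymbol d_l^{\mathrm T}\boldsymbol u|}{\|\boldsymbol d_l\|}\ge\frac{\varrho(\boldsymbol u)}2,\qquad \max_l|\boldsymbol d_l^{\mathrm T}\boldsymbol u|\ge\frac{n^2\varrho(\boldsymbol u)}2 .$$

*Proof.* The $i$th largest of the $|u_i|$ is at most $\varrho(\boldsymbol u)/\sqrt{\min(i,m_0)}$. Hence $\|\boldsymbol u\|^2\le(1+\ln m_0+n/m_0)\varrho(\boldsymbol u)^2$, which gives the first bound. The second is immediate if $|S|\le m_0$. Otherwise it follows by averaging over the subsets of $S$ of size $m_0$.

Fix a set $S$ with $1\le|S|\le m_0$ and a choice of signs on $S$. A given column has its large entries exactly on $S$, with these signs, with probability at least
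$$(n^{-2q}/2)^{m_0}(1-n^{-2q})^n=\exp\{-o(n^\xi)\}.$$
There are at most $3^n$ such patterns and $p_1\ge\exp(n^\xi/2)$ independent columns. So w.h.p. every pattern occurs.

Given $\boldsymbol u$, take the set $S$ that attains $\varrho(\boldsymbol u)$, with the signs of $\boldsymbol u$. Since $\|\boldsymbol u\|_\infty\le\varrho(\boldsymbol u)$, the corresponding column satisfies
$$\boldsymbol d_l^{\mathrm T}\boldsymbol u\ge(n^2\sqrt{|S|}-n)\varrho(\boldsymbol u),\qquad \|\boldsymbol d_l\|\le n^2\sqrt{|S|}+\sqrt n .$$
Both claims follow. □

### Appendix 2. Proof of Theorem 3.1

We first bound the norms of the relevant columns. Let $q'=\min(q,4)$ and $\boldsymbol x_j^*=\boldsymbol x_j-\bar{\boldsymbol x}_j$. By (A1) and (A2), $\max_j\mathrm E|X_j^*|^{q'}\le C$.

The inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum_iz_i|^\gamma\le2\sum_i\mathrm E|z_i|^\gamma$ for independent centred variables and $1\le\gamma\le2$. With $\gamma=q'/2$ it gives
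$$\Pr\Big\{\max_{j\in\mathcal T}\big(\|\boldsymbol x_j^*\|^2-n\mathrm EX_j^{*2}\big)>n\Big\}\le Cp_0n^{1-q'/2}.$$
The restriction $q(1+2\theta)\ge4$ means $\omega\ge2/(q-2)$, and also $\omega\ge1$. So (3) gives $\xi_0<1/\omega\le q'/2-1$, and the probability tends to zero. By (A5) and (A6), there is a constant $b$ such that w.h.p. $\max_{j\in\mathcal T}\|\widetilde{\boldsymbol x}_j\|^2\le bn$.

Adding predictor $j$ reduces the residual sum of squares by at least its squared score. Hence condition (iii) of Lemma A.1 holds w.h.p. for SPLasso. It holds for PFR, whose reduction from any given model is at least as large. For the unstandardised rule, it holds once $b$ is enlarged so that $\|\widetilde{\boldsymbol x}_j\|^2\le bn$ for all $j$.

Take $a$ from Lemma A.3, and define $K$ and $m$ as in Lemma A.1. Then $m=O(n^{\xi_0})$. The first inequality in (3) gives $m^\omega\ln(pn)=o(n)$, so condition (i) holds w.h.p.

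The second inequality in (3) is equivalent to $(1-\xi-\xi_0)(1-2/r)>2\xi_{\min}$. By Lemma A.4 and (A6),
$$\max_{|\mathcal F|\le m}\|\mathbf H_{\mathcal F}\boldsymbol e\|^2=o_P(n^{1-2\xi_{\min}}).$$
So condition (ii) holds w.h.p. Lemma A.1 now proves the theorem with $C_0=8(1+9b/a)$. □

### Appendix 3. Proof of Theorem 3.2

Work on the event on which Lemma A.1 applies, and use its notation. Let $\mathcal T\not\subset\mathcal M_k$, so that $k<K$. Put $s_k=|\mathcal T\setminus\mathcal M_k|$. Since $L_k^2\le s_kB_k$ and $B_k\ge s_k\beta_{\min}^2$, (A.1) gives
$$\mathrm{RSS}_k-\mathrm{RSS}_{k+1}\ge\frac{a\Gamma_k}{9bs_k}\ge c\max\Big(\frac{\Gamma_k}{p_0},\ n\beta_{\min}^2\Big).$$
Also $\mathrm{RSS}_k\le\Gamma_k+\|\boldsymbol e\|^2$. Therefore
$$\ln\frac{\mathrm{RSS}_k}{\mathrm{RSS}_{k+1}}\ge\frac{\mathrm{RSS}_k-\mathrm{RSS}_{k+1}}{\mathrm{RSS}_k}\ge\frac c2\min\Big(\frac1{p_0},\ \frac{n\beta_{\min}^2}{\|\boldsymbol e\|^2}\Big).$$
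The bound does not depend on $k$, and $\|\boldsymbol e\|^2=O_P(n)$. By (3), $\xi+\xi_0<1$ and $\xi+2\xi_{\min}<1$. So w.h.p. the bound exceeds the penalty increment, which is $O(n^{\xi-1})$. □

### Appendix 4. Proof of Theorem 3.3

In all three examples $g=0$ and $\mathrm E(\boldsymbol X\mid U)=\boldsymbol 0$, so (A6) holds. Also $\ln p\le n^\xi$ for large $n$.

We use the following consequence of the Marcinkiewicz–Zygmund and Minkowski inequalities. For independent centred variables $z_j$,
$$\Big\|\sum_jv_jz_j\Big\|_{L_q}\le C_q\|\boldsymbol v\|\max_j\|z_j\|_{L_q}. \tag{A.5}$$

#### Part (a)

Consider Example 4.1. The relevant predictors have covariance matrix $(\mathbf I_s-s^{-1}\boldsymbol 1\boldsymbol 1^{\mathrm T})+s^{-1}\boldsymbol 1\boldsymbol 1^{\mathrm T}=\mathbf I_s$. So $\Sigma$ is as stated.

The term of $\boldsymbol v^{\mathrm T}\boldsymbol X$ that involves $\chi$ has $L_q$ norm at most
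$$\pi^{1/q-1/2}s^{-1/2}\|\boldsymbol v_{\mathcal T}\|_1=s^{\theta-1/2}\|\boldsymbol v_{\mathcal T}\|_1\le\|\boldsymbol v\|_0^\theta\|\boldsymbol v\| .$$
By (A.5), the other terms have $L_q$ norm at most $C\|\boldsymbol v\|$. Hence (A2) holds.

The response $Y=\sqrt{s/\pi}\,\chi+\varepsilon$ does not involve the $G_j$. Run an auxiliary SPLasso on the irrelevant predictors alone. Call its residuals $\boldsymbol R_k$, $0\le k\le n$, and put $\boldsymbol u_k=\mathbf A^{\mathrm T}\boldsymbol R_k$. These vectors are independent of the $G_j$. Note that $\widetilde{\boldsymbol x}_j^{\mathrm T}\boldsymbol R_k=\boldsymbol x_j^{\mathrm T}\boldsymbol u_k$ for every $j$.

Let $S=\{i:\chi_i\ne0\}$, so that $|S|=O_P(n\pi)$. A Gaussian union bound shows that w.h.p., for all $j\le s$ and $k\le n$,
$$|\boldsymbol x_j^{\mathrm T}\boldsymbol u_k|\le3\sqrt{\ln n}\,\|\boldsymbol u_k\|+(\pi s)^{-1/2}\sum_{i\in S}|u_{k,i}| .$$
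Lemma A.3 with $m=1$ gives $\min_j\|\widetilde{\boldsymbol x}_j\|^2\ge an$ w.h.p. By Lemma A.5, every relevant score at $\boldsymbol R_k$ is therefore at most $\varrho(\boldsymbol u_k)$ times
$$O_P\bigg(\sqrt{\frac{\ln n}{m_0}}+\frac1{\sqrt s}+\sqrt{\frac n{s^\omega m_0}}\bigg),$$
uniformly in $k$. This factor is $o_P(1)$ because $\xi+\omega\xi_0>1$.

On the other hand, $\|\mathbf A\boldsymbol d_l\|\le\|\mathbf A\|\|\boldsymbol d_l\|$. By Lemma A.5, w.h.p. the largest irrelevant score is at least $\varrho(\boldsymbol u_k)/(2\|\mathbf A\|)$ for all $k$.

So whenever $\boldsymbol u_k\ne\boldsymbol 0$, the full procedure makes the same choice as the auxiliary one. When $\boldsymbol u_k=\boldsymbol 0$, all scores vanish and both stop. By induction, the two paths coincide. □

For the unstandardised rule, note that $|\boldsymbol x_j^{\mathrm T}\boldsymbol u|\le\|\boldsymbol x_j\|_1\varrho(\boldsymbol u)$ and $\max_{j\le s}\|\boldsymbol x_j\|_1=O_P(sn)=o_P(n^2)$. The last bound in Lemma A.5 then shows that w.h.p. this rule never selects a relevant predictor. This proves the further claim in Example 4.1.

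#### Part (b)

Consider Example 4.2 with $\mathbf W=\mathbf 0$. In this part, a lower-case bold letter denotes the sample column of the corresponding variable divided by $\sqrt n$. Thus
$$\boldsymbol Y=\alpha\boldsymbol x_0+B\sum_t\boldsymbol f_{t1}+\boldsymbol\varepsilon .$$
Put $\zeta_t=\max_l\boldsymbol\phi_{tl}^{\mathrm T}\boldsymbol\varepsilon$, so that $\mathrm E\zeta_t=\bar\zeta$. Let $\epsilon_n=\sqrt{sd/n}$. Since $\xi+2\xi_0<1$,
$$\sqrt s\,\epsilon_n\ln n\to0. \tag{A.6}$$

*Step 1: the maxima $\zeta_t$.* We show that
$$\bar\zeta\asymp\sqrt d,\qquad \sum_t\zeta_t=s\bar\zeta+O_P(\sqrt{sd}). \tag{A.7}$$
Given the design, each $\boldsymbol\phi_{tl}^{\mathrm T}\boldsymbol\varepsilon$ is centred normal with variance at most 3. So $\mathrm E\zeta_t^2=O(d)$.

For the lower bound on $\bar\zeta$, split the observations into $d$ groups of size at least $\lfloor n/d\rfloor$. Write $\boldsymbol\phi_{1l}^{\mathrm T}\boldsymbol\varepsilon=\sum_{\gamma\le d}P_{l\gamma}$ accordingly. Given the types and the errors, the $P_{l\gamma}$ are independent and symmetric. They can therefore be represented as their absolute values times independent random signs.

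With probability $1-(1-2^{-d})^N\ge1/2$, some $l$ has all $d$ signs positive. Choosing the first such $l$ gives $\mathrm E\zeta_1^+\ge\frac12\sum_\gamma\mathrm E|P_{1\gamma}|$. Each $P_{1\gamma}$ has variance at least $1/(2d)$ and bounded kurtosis, so $\mathrm E|P_{1\gamma}|\ge cd^{-1/2}$. Since $\mathrm E\zeta_1^-\le1$, we obtain $\bar\zeta\asymp\sqrt d$.

Let $\boldsymbol\chi$ be the indicator vector of the type 2 observations. Given $(\boldsymbol\chi,\boldsymbol\varepsilon)$, the $\zeta_t$ are independent with common mean $\Psi(\boldsymbol\chi\circ\boldsymbol\varepsilon)$. Here $\circ$ is the entrywise product, and
$$\Psi(\boldsymbol u)=\sqrt{3/n}\ \mathrm E\max_{l\le N}\boldsymbol\sigma_l^{\mathrm T}\boldsymbol u$$
for independent vectors $\boldsymbol\sigma_l$ of random signs. The function $\Psi$ is sublinear and is at most $\sqrt{6d/n}\,\|\boldsymbol u\|$. So it is convex and $\sqrt{6d/n}$-Lipschitz. The same is true of $\boldsymbol\chi\mapsto\mathrm E_{\boldsymbol\varepsilon}\Psi(\boldsymbol\chi\circ\boldsymbol\varepsilon)$.

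A Lipschitz function of a standard normal vector has variance at most its squared Lipschitz constant. So does a convex Lipschitz function of independent $[0,1]$-valued variables (Boucheron, Lugosi & Massart, 2013, Theorems 3.20 and 3.17). Hence $\mathrm{Var}\,\Psi(\boldsymbol\chi\circ\boldsymbol\varepsilon)\le12d/n$. It follows that $\mathrm{Var}\sum_t\zeta_t=O(sd+s^2d/n)=O(sd)$, which proves (A.7).

*Step 2: the conditions.* By (A.7), $\beta_{\min}\asymp\sqrt{sd/n}$. This exceeds $n^{-\xi_{\min}}$ for large $n$, and $p_0=2s+1$. So (A4) holds. Applying (A.5) given $\iota$ yields (A2) with $\theta=0$, and hence with every $\theta$.

For (A1), expand a linear combination of the non-decoy predictors, with coefficients $\boldsymbol v$, in the basic variables. Its coefficients on $F_0$ and $\Phi_{tl}$ are $v_0/\sqrt2$ and $2v_{tl}/5$. Put $\sigma_t=\sum_lv_{tl}$. Its coefficients on $F_{t3}$, $F_{t1}$ and $F_{t2}$ are, respectively,
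$$\frac{v_0}{\sqrt{2s}}+\frac{4\sigma_t}5,\qquad \frac{11}{61}(v_{t+}+v_{t-})+\frac{\sigma_t}5,\qquad \frac{60}{61}(v_{t+}-v_{t-})-\frac{2\sigma_t}5 .$$
Solving successively for $v_0$, $v_{tl}$, $\sigma_t$ and $v_{t\pm}$ bounds $\|\boldsymbol v\|$ by a constant times the $L_2$ norm of the combination. The decoys are uncorrelated with all other predictors and have variances in $[1/3,2/3]$. This proves (A1).

*Step 3: approximation by population values.* For $n$ independent isotropic rows in $\mathbb R^k$ with bounded sub-Gaussian norm, the sample Gram matrix is within $\max(x,x^2)$ of the identity with probability at least $1-2e^{-cy^2}$, where $x=(C\sqrt k+y)/\sqrt n$ (Vershynin, 2012, Theorem 5.39 and its proof). There are $e^{O(d)}$ basic variables. A union bound shows that, w.h.p., the Gram matrix of any $5s+1$ of their columns is within $O(\epsilon_n)$ of the identity.

Let $\widehat\Sigma$ be the Gram matrix of the scaled predictor columns. Let $J$ be any set of non-decoy predictors with at most two $Z_{tl}$ from each block. Then $\Sigma_{JJ}$ has eigenvalues in $[c,5]$, and w.h.p., uniformly in $J$,
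$$\|\widehat\Sigma_{JJ}-\Sigma_{JJ}\|=O(\epsilon_n).$$
In particular, all non-decoy columns have norm $1+o(1)$. By a Gaussian union bound, w.h.p. all basic columns and all non-decoy columns have inner product $O(\sqrt d)$ with $\boldsymbol\varepsilon$. We work on these events.

Let $\mathcal M$ be a model that contains neither $X_0$ nor a decoy, and has at most one $Z_{tl}$ from each block. With $\boldsymbol b=\sqrt n\boldsymbol\beta_{\mathcal T}$, its fitted coefficients $\widehat{\boldsymbol c}$ and residual $\boldsymbol R$ satisfy
$$\widehat{\boldsymbol c}=\widehat\Sigma_{\mathcal{MM}}^{-1}(\widehat\Sigma_{\mathcal{MT}}\boldsymbol b+\boldsymbol x_{\mathcal M}^{\mathrm T}\boldsymbol\varepsilon),\qquad \boldsymbol x_j^{\mathrm T}\boldsymbol R=\widehat\Sigma_{j\mathcal T}\boldsymbol b+\boldsymbol x_j^{\mathrm T}\boldsymbol\varepsilon-\widehat\Sigma_{j\mathcal M}\widehat{\boldsymbol c}. \tag{A.8}$$
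For a non-decoy $j$, replacing $\widehat\Sigma$ by $\Sigma$ changes both quantities by
$$O\{\epsilon_n(\|\boldsymbol b\|+\sqrt{sd})\}. \tag{A.9}$$
Since $\|\boldsymbol b\|=O(\sqrt sB)$, this is $o(\sqrt{sd})$ by (A.6). Dropping the terms in $\alpha$ and $\boldsymbol\varepsilon$ then changes them by $O(\sqrt{sd})$.

Hence, up to errors of size $O(\sqrt{sd})=o(B)$, both quantities equal their values in the population regression of $B\sum_tF_{t1}$ on $\mathcal M$.

*Step 4: the first $3s$ selections.* In that population regression the blocks are orthogonal. Within a block, for $l\ne l'$,
$$\mathrm EZ_{tl}X_{t+}=-\tfrac{109}{305},\quad \mathrm EZ_{tl}X_{t-}=\tfrac{131}{305},\quad \mathrm EX_{t+}X_{t-}=-\tfrac{3479}{3721},\quad \mathrm EZ_{tl}Z_{tl'}=\tfrac{21}{25}.$$
Also $\mathrm EF_{t1}Z_{tl}=1/5$ and $\mathrm EF_{t1}X_{t\pm}=11/61$. The covariances with the population residual, divided by $B$ and rounded, are as follows.

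| Selected from block $t$ | $X_{t+}$ | $X_{t-}$ | An unselected $Z_{tl'}$ |
|---|---|---|---|
| None | 0.180 | 0.180 | 0.200 |
| $Z_{tl}$ | 0.252 | 0.094 | 0.032 |
| $Z_{tl},X_{t+}$ | 0 | 0.320 | 0.049 |
| $Z_{tl},X_{t+},X_{t-}$ | 0 | 0 | 0 |

If at most one block is partly selected, the covariance of $X_0$ with the population residual is $O(B/\sqrt s)$. The decoys are supported on type 3 observations, where the residual still equals the error. So w.h.p. all their scores are at most $2\sqrt{\ln p}=o(B)$.

By induction, the first $3s$ steps complete the blocks one at a time. Within block $t$ the order is $Z_{t,l(t)},X_{t+},X_{t-}$, for some index $l(t)$.

*Step 5: the chosen indices.* When block $t$ is opened, the model is a union of completed blocks. The population coefficients of the selected $Z$'s are then zero. By Step 3, their fitted coefficients have norm $O(\sqrt{sd})$. So the restriction $\boldsymbol h_t$ of the fitted vector to the type 2 observations has norm $O(\sqrt{sd})$.

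The columns $\boldsymbol z_{tl}$, $l\le N$, have equal norms and agree outside the type 2 observations. By Step 4 they have positive inner products with the residual. Therefore $l(t)$ maximises $\boldsymbol\phi_{tl}^{\mathrm T}(\boldsymbol\varepsilon-\boldsymbol h_t)$.

Until this step, the path agrees with the path obtained after deleting $Z_{t1},\dots,Z_{tN}$. So $\boldsymbol h_t$ is one of at most $n+1$ vectors that are independent of the random signs in $\Phi_{t1},\dots,\Phi_{tN}$. Apply Hoeffding's inequality with a union bound over these vectors, $t$ and $l$. W.h.p.,
$$\max_{t,l}|\boldsymbol\phi_{tl}^{\mathrm T}\boldsymbol h_t|=O(\sqrt{d/n}\,\sqrt{sd})=o(\sqrt{d/s}),$$
where the last step uses (A.6). Together with (A.7), this gives
$$\sum_t\boldsymbol\phi_{t,l(t)}^{\mathrm T}\boldsymbol\varepsilon=s\bar\zeta+O_P(\sqrt{sd}). \tag{A.10}$$

*Step 6: cancellation.* After $3s$ steps, the residual is $\boldsymbol R=(\mathbf I_n-\mathbf H_{\mathcal M})(\alpha\boldsymbol x_0+\boldsymbol\varepsilon)$. So (A.8) applies with $\boldsymbol b$ reduced to its single entry $\alpha$. The error (A.9) is now $O(\epsilon_n\sqrt{sd})=o(\sqrt d)$.

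Let $X_j^\perp$ be the population residual of a non-decoy $X_j$ on $\mathcal M$, computed with the indices $l(t)$ held fixed. Let $\boldsymbol x_j^\perp$ be its scaled sample column. Then, uniformly in $j$,
$$\boldsymbol x_j^{\mathrm T}\boldsymbol R=\alpha\,\mathrm E(X_j^\perp X_0)+(\boldsymbol x_j^\perp)^{\mathrm T}\boldsymbol\varepsilon+o(\sqrt d).$$

The selected predictors of block $t$ span $F_{t1}$, $F_{t2}$ and $2F_{t3}+\Phi_{t,l(t)}$. So $Z_{tl}^\perp$ is a bounded combination of $F_{t3}$, $\Phi_{tl}$ and $\Phi_{t,l(t)}$. Its score is therefore $O(\alpha/\sqrt s+\sqrt d)=O(\sqrt d)$.

For the weak predictor,
$$X_0^\perp=\frac1{\sqrt2}\Big\{F_0+\frac1{5\sqrt s}\sum_t(F_{t3}-2\Phi_{t,l(t)})\Big\},\qquad \mathrm E(X_0^\perp X_0)=\frac35 .$$
The terms in $F_0$ and the $F_{t3}$ contribute $O_P(1)$ to $(\boldsymbol x_0^\perp)^{\mathrm T}\boldsymbol\varepsilon$. By (A.10) and the definition of $\alpha$,
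$$\boldsymbol x_0^{\mathrm T}\boldsymbol R=\frac35\,\alpha-\frac{\sqrt{2s}}5\,\bar\zeta+O_P(\sqrt d)=O_P(\sqrt d).$$
Thus the largest non-decoy score is $O_P(\sqrt d)$.

*Step 7: the later selections.* Selecting decoys changes the residual only on the type 3 observations. It therefore leaves all non-decoy scores unchanged.

Let $K=o(n^{1-\xi})$. By Lemma A.4, $\|\mathbf H_{\mathcal F}\boldsymbol\varepsilon\|^2=o_P(n)$ uniformly over sets $\mathcal F$ of at most $K$ decoys. So w.h.p. the type 3 part $\boldsymbol u$ of the residual satisfies $\|\boldsymbol u\|^2\ge n/4$ for all such sets.

Restricting a spiky column to the type 3 observations preserves its inner product with $\boldsymbol u$ and does not increase its norm. By Lemma A.5, some decoy has score at least $\varrho(\boldsymbol u)/2\ge c\sqrt{m_0}$. Since $m_0/d\to\infty$, w.h.p. every step after the first $3s$, up to step $K$, selects a decoy. Hence $X_0$ is not in $\mathcal M_K$. □

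#### Part (c)

Consider Example 4.3 with $\mathbf W=\mathbf 0$. The assumption of part (c) is equivalent to $\xi+2(1-\xi)/r>1-2\xi_{\min}$. So we can choose $\delta>0$ with
$$\xi+2\delta<1,\qquad \xi+2(1-\xi-2\delta)/r>1-2\xi_{\min}.$$
We have $\mathrm E|\varepsilon|^r\le2$, and the other conditions are verified as in part (b).

As long as only decoys have been selected, the score of $F_0$ keeps its initial value. This value is $O_P(n^{1/2-\xi_{\min}}+1)=o_P(L\sqrt{m_0})$.

Let $S$ be the set of type 3 observations with $|\varepsilon_i|=L$. W.h.p., $|S|\asymp n^{\xi+2\delta}$. By Lemma A.4, uniformly over sets $\mathcal F$ of at most $n^\delta$ decoys,
$$\|\mathbf H_{\mathcal F}\boldsymbol\varepsilon\|^2=O_P\big(n^{1+(\xi+\delta-1)(1-2/r)}\big)=o_P(L^2|S|).$$
By the Cauchy–Schwarz inequality, w.h.p. the type 3 part $\boldsymbol u$ of the residual satisfies $\sum_{i\in S}|u_i|\ge L|S|/2$ for all such $\mathcal F$. Since $|S|\ge m_0$, this gives $\varrho(\boldsymbol u)\ge L\sqrt{m_0}/2$.

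By Lemma A.5, some decoy has score at least $L\sqrt{m_0}/4$. So w.h.p. the first $\lfloor n^\delta\rfloor$ steps all select decoys. □
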